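\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Complexity for Higher-Order Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several agents learn a density from private, possibly correlated, samples. We determine how fast their beliefs of every order converge. Beliefs of order $k$ after $t$ observations are as accurate as first-order beliefs after $t/k$ observations, until $k$ reaches the metric entropy of the state space. Beyond that depth, low-confidence beliefs stabilize at a rate set by the \emph{square} of the entropy, while high-confidence beliefs unravel. The bounds match up to constants for all H\"older balls and all convex spaces with entropy $\eps^{-1/r}$, $r>1/2$. The exponent $1/2$ cannot be lowered.
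\end{abstract}
\maketitle

\section{Introduction}

With finitely many states and signals, agents who privately learn the state also come to have approximate common knowledge of it (Cripps, Ely, Mailath and Samuelson 2008). Frick, Iijima and Ishii (2023) show that the two kinds of learning occur at the same exponential rate. Their ``learning efficiency index'' therefore ranks information in coordination games as well as in decision problems.

Cripps (2024) extends this index to infinite-dimensional state spaces, for a single agent. Building on Yang and Barron (1999), he shows that accuracy $\eps$ takes about $H/\eps^2$ observations, where $H=H(\eps)$ is the metric entropy. This leaves open whether the extended index still governs higher-order beliefs, and hence coordination.

We show that it does not, and we find what does. Suppose $n$ agents each assign probability $q$ to the $\eps$-ball around the true state, assign probability $q$ to the others doing so, and so on up to order $k$. The number of observations this takes is, up to constants,
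\begin{equation}\label{law}
\frac{H\min\{k,H\}}{\eps^2}\quad\text{if } q<\frac1n,
\qquad\qquad
\frac{k\max\{k,H\}}{\eps^2}\quad\text{if } q>\frac1n .
\end{equation}
Each of the first $H$ orders of belief costs as much data as learning the state did. So the entropy has a second meaning: it is the depth of reasoning at which the hierarchy changes behavior. If $q<1/n$, all further orders are free and common belief costs $H^2/\eps^2$. If $q>1/n$, further orders become ever more expensive. These rates are the same for every symmetric correlation structure that we allow. The upper bounds hold for all priors.

The proofs treat the belief hierarchy as a random walk on the state space. Markov chains were used to study iterated expectations by Samet (1998) and common learning by Cripps et al.\ (2008). Our main technical point is that $k$ steps of this walk travel as far as the error of an estimate based on $t/k$ observations. For the upper bound we adapt the heat-kernel estimates of Carne (1985) and Varopoulos (1985), using the exponential weights of Davies (1987). For the lower bound we combine a Harnack inequality in the style of Wang (1997) with an inequality of Bobkov, Gentil and Ledoux (2001).

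The threshold $1/n$ is familiar. It comes from the critical path theorem of Kajii and Morris (1997), whose counting argument we borrow; see also Oyama and Takahashi (2020). That common belief can fail above this threshold is the lesson of global games (Carlsson and van Damme 1993; Morris, Shin and Yildiz 2016). These papers do not relate the order of a belief to its accuracy in a complex state space. Rospuskova, Tamuz and Zhang (2026) study a different geometric obstacle to common learning, the shape of the agents' network.

The closest precedent for the squared entropy is in the theory of replicable algorithms, which must return the same output on independent samples (Impagliazzo et al.\ 2022). Bun et al.\ (2023) find quadratic overheads there, and Hopkins et al.\ (2024) trace the cost of replicable mean estimation to isoperimetry. That work concerns a designed estimator rather than a hierarchy of Bayesian beliefs.

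Section 2 describes a coordination problem and Section 3 sets out the model. Section 4 gives the upper bound, the lower bounds and the main theorem. Section 5 solves the coordination problem. Section 6 treats the demand for information and the limits of the theorem. Longer proofs are in the Appendix.

\section{An Example of a Learning Problem}\label{ex}

In the task-allocation problem of Cripps (2024), a worker's abilities are a density $p_\theta$ on a continuum of tasks. A plan is an allocation of effort $e$, also a density. It loses output of order $\|e-p_\theta\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$. Call a plan \emph{viable} if $\|e-p_\theta\|\le\eps$.

Now let there be $n$ managers, each with a private record of $t$ tasks performed by the worker. They face a finite menu of plans in the state space, which contains a plan within $\eps/2$ of every state. Without communicating, each chooses which plans to back. Backing a plan costs $q\in(0,1)$. A plan \emph{succeeds}, and pays every manager $1$, if it is viable and all of them back it. Payoffs add across plans.

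A manager needs to be confident that a plan is viable, that the others think so, that they think the others do, and so on. We ask how long the records must be before some plan is likely to succeed.

\section{The Model}

The state space $\Theta$ is a set of densities $p_\theta$ on $[0,1]$, compact in the distance $d(\theta,\theta')=\|p_\theta-p_{\theta'}\|$. Closed balls are written $B(\theta,\eps)$. There are $n\ge2$ agents. In each of $t$ periods a vector of signals $(X^1,\dots,X^n)$ is drawn, independently over time, from a density $g_\theta$ on $[0,1]^n$. This density is jointly measurable in the state and the signals, is symmetric in the signals, and has marginals $p_\theta$. For some $M\ge2$,
\begin{equation}\label{ass}
M^{-1}\le g_\theta\le M,\qquad \|g_\theta-g_{\theta'}\|_\infty\le M\|p_\theta-p_{\theta'}\|_\infty .
\end{equation}
Independent samples from the model of Cripps (2024) satisfy (\ref{ass}). So do samples linked by any positive, symmetric, Lipschitz copula density. The first condition makes $d$ equivalent to the Hellinger distance. The second is used only in Proposition \ref{cont}.

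Agent $i$ observes only her own $t$ signals, denoted $Y_i$. The agents have a common prior $\mu$, and $\Prob$ and $E$ refer to the joint law of $(\theta,Y_1,\dots,Y_n)$. Bayes' formula defines the posterior $\mu(\cdot\mid y)$ at every sample $y$.

Fix a confidence level $q\in(0,1)$. For a Borel set $U\subset\Theta$, let $F_0(U)=[0,1]^t$ and
$$
F_{k+1}(U)=\bigl\{y:\ \Prob\bigl(\theta\in U\text{ and }Y_2,\dots,Y_n\in F_k(U)\mid Y_1=y\bigr)\ge q\bigr\}.
$$
These sets decrease in $k$ and increase in $U$. Put $F_\infty(U)=\bigcap_kF_k(U)$. There is \emph{$q$-belief of order $k$} in $U$ when every $Y_i$ lies in $F_k(U)$. The case $k=\infty$ is \emph{common $q$-belief}.\footnote{Monderer and Samet (1989) require $\theta\in U$ only at the first step, and then keep those $y\in F_k$ that give probability $q$ to $Y_2,\dots,Y_n\in F_k$. Their sets are larger, so our upper bounds apply to them. The proofs of our lower bounds apply to them unchanged.}

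\begin{definition}
For $1\le k\le\infty$, the radius and the cost of beliefs of order $k$ are
$$
\rho_k=\inf\bigl\{\eps>0:\ Y_1,\dots,Y_n\in F_k(B(\theta,\eps))\bigr\},
\qquad
C_t^k=\sup_\mu E(\rho_k^2).
$$
\end{definition}

Here $\theta$ is the true state, and $\rho_k$ increases with $k$. Like the minimax cost of Cripps (2024), $C^k_t$ is a worst-case squared error that does not depend on a choice of prior.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M,n,q$ and $\Theta$, but not on $t,k,\eps$ or the prior. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Higher-Order Learning Efficiency and Complexity}

We first describe the state spaces and the random walk. We then bound $\rho_k$ from above and below, and combine the bounds.

\subsection{Complexity of the State Space}

Let $N(\eps)$ be the least number of $\eps$-balls that cover $\Theta$. The metric entropy is $H(\eps)=\log N(\eps)$.

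Write $r=\ell+\alpha$ with $\ell$ an integer and $\alpha\in(0,1]$, and fix $M_0>1$ and $\lambda_0>0$. The \emph{H\"older ball} of order $r$ consists of the densities with values in $[M_0^{-1},M_0]$, with derivatives of orders $1,\dots,\ell$ bounded by $\lambda_0$, and with $|p^{(\ell)}(x)-p^{(\ell)}(x')|\le\lambda_0|x-x'|^\alpha$. It is convex, and $H(\eps)\asymp\eps^{-1/r}$ for small $\eps$ (see Yang and Barron 1999).

\begin{definition}
$\Theta$ is regular of order $r$ if it is a H\"older ball of order $r>0$, or if it is convex, $r>1/2$, and $H(\eps)\asymp\eps^{-1/r}$ for small $\eps$.
\end{definition}

Consider the following walk. Draw a state $\theta$ from $\mu$ and a sample $Z_1$ in that state. Given $Z_l$, draw $Z_{l+1}$ from the belief that an agent with sample $Z_l$ holds about another agent's sample. Finally, draw $\theta'$ from $\mu(\cdot\mid Z_k)$. Let $\Gamma_k$ be the law of $(\theta,\theta')$. The first lemma compares beliefs with this walk.

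\begin{lemma}\label{walk}
Let $\Lambda=(n-1)/(1-q)$. For Borel sets $A,U\subset\Theta$ and $1\le k<\infty$,
\begin{align}
\Prob(\theta\in A,\,Y_1\in F_k(U))&\le q^{-k}\,\Gamma_k(A\times U),\label{w1}\\
\Prob(\theta\in A,\,Y_1\notin F_k(U))&\le\sum_{l=1}^k\Lambda^l\,\Gamma_l(A\times U^c),\label{w2}\\
\Prob(\theta\in A,\,Y_1\notin F_\infty(U))&\le\sum_{l=1}^k\Lambda^l\,\Gamma_l(A\times U^c)+\Lambda(\Lambda q)^{k-1}\mu(U).\label{w3}
\end{align}
\end{lemma}

A failure of belief is explained by a chain of doubts that ends outside $U$. The last term of (\ref{w3}) accounts for long chains. It decays exactly when $q<1/n$.

\subsection{An Upper Bound}

One step of the walk moves a distance of about $\sqrt{H/t}$. In any fixed direction, however, it moves only about $1/\sqrt t$, and these movements accumulate diffusively.

\begin{lemma}\label{slow}
Let $\psi$ be a function with $|\psi|\le M$. Suppose $\int\psi\,(p_{\theta'}-p_\theta)\ge\|\psi\|^2/4$ for all $\theta\in A$ and $\theta'\in A'$. Then, for every prior,
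$\Gamma_l(A\times A')\le\exp(-ct\|\psi\|^2/l)$.
\end{lemma}

Summing over pairs of balls in a cover gives a bound that needs no regularity.

\begin{proposition}\label{up}
For every $\Theta$, every prior, $\eps>0$ and $k<\infty$,
$$
\Prob(\rho_k>6\eps)\le\exp\bigl(2H(\eps)+Ck-ct\eps^2/k\bigr).
$$
If $q<1/n$, then also $\Prob(\rho_\infty>6\eps)\le C\exp\bigl(2H(\eps)-c\eps\sqrt t\bigr)$.
\end{proposition}

The entropy is paid twice in the second bound. There are $e^H$ balls, so chains of length up to $H$ matter in (\ref{w3}). Keeping chains of that length inside a ball takes $H$ times the single-agent sample.

\subsection{Two Lower Bounds}

For a converse we need priors under which the walk does spread out. Call $\mu$ \emph{$(\sigma,J)$-Gaussian} if it is an equally weighted mixture of at most $J$ laws, each the image of a finite-dimensional standard normal vector under a $\sigma$-Lipschitz map into $\Theta$. We include weak limits of such priors. Under these priors the walk nearly forgets its starting point after about $t\sigma^2$ steps.

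\begin{lemma}\label{fast}
For each $a_0\in(1,2)$ there is $c>0$ such that, if $\mu$ is $(\sigma,J)$-Gaussian and $t\sigma^2\le ck$, then
$\Gamma_k(A\times U)\le J\,\mu(A)^{1/a_0}\mu(U)^{1/2}$ for all Borel sets $A,U$.
\end{lemma}

Every regular space carries such a prior that gives exponentially small mass to each small ball. For a general convex space we build it by projecting a normal vector onto a piece of the space.

\begin{proposition}\label{down}
Let $\Theta$ be regular of order $r$. For each small $\eps$ there is a prior under which, for all $t$ and all $1\le k\le\infty$,
$$
t\eps^2\le c\,\eps^{-1/r}\min\{k,\eps^{-1/r}\}
\quad\Longrightarrow\quad
\Prob(\rho_k<\eps)\le\exp(-c\eps^{-1/r}).
$$
For a H\"older ball with non-integer $r$, one prior serves for all small $\eps$.
\end{proposition}

The second obstacle is contagion, and it needs only one dimension. We find a statistic for which an agent at the margin gives probability about $1/n$ to having the highest value. When signals are correlated this statistic is not in general the score.

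\begin{proposition}\label{cont}
Let $q>1/n$ and let $\Theta$ contain a nondegenerate line segment. There is a prior under which, for all large $t$ and all $\log t\le k\le\infty$,
$$
\Prob\bigl(\rho_k\ge c\min\{1,k/\sqrt t\}\bigr)\ge1/4 .
$$
\end{proposition}

\subsection{Learning Efficiency at Every Order}

\begin{theorem}\label{main}
Let $\Theta$ be regular of order $r$, and put $k_t=t^{1/(2+2r)}$. Uniformly in $t\ge1$ and $1\le k\le\infty$,
$$
C_t^k\asymp
\begin{cases}
(k/t)^{\frac{2r}{1+2r}}&\text{if }k\le k_t,\\[3pt]
t^{-\frac{r}{1+r}}&\text{if }k\ge k_t\text{ and }q<1/n,\\[3pt]
\min\{1,k^2/t\}&\text{if }k\ge k_t\text{ and }q>1/n.
\end{cases}
$$
\end{theorem}

\begin{proof}
We have $H(\eps)\le C\eps^{-1/r}$ for all $\eps$. So the first bound of Proposition \ref{up} is at most $\exp(-ct\eps^2/k)$ once $\eps^2\ge C\{(k/t)^{2r/(1+2r)}+k^2/t\}$. The second is at most $C\exp(-c\eps\sqrt t)$ once $\eps^2\ge Ct^{-r/(1+r)}$. Integrate these tails and use $\rho_k\le\rho_\infty\le\operatorname{diam}\Theta$. This gives the three upper bounds, because $k^2/t\le(k/t)^{2r/(1+2r)}$ exactly when $k\le k_t$.

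Next apply Proposition \ref{down} with $\eps^2$ a small multiple of $\min\{(k/t)^{2r/(1+2r)},t^{-r/(1+r)}\}$. This gives the first two lower bounds, and the third for bounded $t$. For large $t$ we have $k_t\ge\log t$, and Proposition \ref{cont} gives the third.
\end{proof}

At $k=1$ this is the rate in Cripps (2024). For Lipschitz densities, individual learning has cost $t^{-2/3}$ and common learning with $q<1/n$ has cost $t^{-1/2}$. At the Brownian exponent $r=1/2$ the two costs are $t^{-1/2}$ and $t^{-1/3}$.

\section{Complexity and Coordinated Decisions}

Return to the managers of Section \ref{ex}. Let a level-$0$ manager back every plan. Let a level-$(k+1)$ manager best respond to level $k$, backing a plan when indifferent. By induction, a level-$k$ manager backs $e$ exactly when her record is in $F_k(B(e,\eps))$. This is the most backing that survives $k$ rounds of deleting strictly dominated actions. The limit $k=\infty$ is the largest Bayesian Nash equilibrium.

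Let $T_k(\eps)$ be the least $t$ at which, under every prior, level-$k$ managers make some plan succeed with probability at least $0.9$.

\begin{proposition}
Let $\Theta$ be regular of order $r$ and $q\ne1/n$. Uniformly in small $\eps$ and $1\le k\le\infty$, $T_k(\eps)$ has the order given in (\ref{law}), with $H=\eps^{-1/r}$.
\end{proposition}

\begin{proof}
If $\rho_k<\eps/2$, the plan nearest to $\theta$ succeeds. So Proposition \ref{up} gives the upper bounds. If any plan succeeds, then $\rho_k\le2\eps$. So Proposition \ref{down} rules out $t\le c\eps^{-2}H\min\{k,H\}$. It remains to consider $q>1/n$, $k>H$ and $c\eps^{-2}H^2<t\le c'\eps^{-2}k^2$. Here $t$ is large and $\log t\le k$. Proposition \ref{cont} rules out these $t$ when $c'$ is small.
\end{proof}

A single manager needs about $\eps^{-2-1/r}$ observations. With $q<1/n$, a team in its best equilibrium needs about $\eps^{-2-2/r}$ per member. Between these sample sizes, every manager can name a viable plan with near certainty. Yet under some priors all equilibria fail with near certainty.

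\section{Extensions and Further Issues}

We begin with the demand for information. Suppose observations have price $\pi$ and $t$ minimizes $C_t^k+\pi t$. If $C^k_t\asymp t^{-b}$, then both terms are $O(\pi^{b/(1+b)})$ at the optimum, which forces $t\asymp\pi^{-1/(1+b)}$. Demand is therefore of order $\pi^{-(1+2r)/(1+4r)}$ for any fixed $k$. For common belief with $q<1/n$, it has the larger order $\pi^{-(1+r)/(1+2r)}$.

Complexity also puts a premium on publicity. If all agents see the same sample, then $F_\infty=F_1$ and the cost is of order $t^{-2r/(1+2r)}$ at every depth. For common belief with $q<1/n$, it takes about $t^{(2+2r)/(1+2r)}$ private observations per agent to match $t$ public ones. No correlation allowed by (\ref{ass}) changes this exponent.

The restriction $r>1/2$ for general convex spaces is needed. Below it, two convex spaces with the same order of entropy can have different rates of common learning.

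\begin{proposition}\label{sharp}
Let $0<r<1/2$ and $q<1/n$. There is a convex $\Theta$ with $H(\eps)\asymp\eps^{-1/r}$ and $C_t^\infty\le Ct^{-b}$ for some $b>r/(1+r)$.
\end{proposition}

We have not settled two boundary cases: $q=1/n$ with $k$ much larger than $k_t$, and general convex spaces with $r=1/2$. We have also assumed that the agents are symmetric.

\section{Conclusion}

In complex state spaces, higher-order uncertainty outlasts first-order uncertainty by a polynomial factor. On regular spaces the metric entropy determines both the cost of each order of belief and the depth at which that cost changes.

\section*{References}
{\small
Bobkov, S., I. Gentil and M. Ledoux (2001): ``Hypercontractivity of Hamilton--Jacobi Equations,'' \emph{J. Math. Pures Appl.}, 80.

Bun, M., M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell (2023): ``Stability Is Stable,'' \emph{STOC}.

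Carlsson, H. and E. van Damme (1993): ``Global Games and Equilibrium Selection,'' \emph{Econometrica}, 61.

Carne, T. K. (1985): ``A Transmutation Formula for Markov Chains,'' \emph{Bull. Sci. Math.}, 109.

Cripps, M. W. (2024): ``The Asymptotic Cost of Complexity,'' arXiv preprint.

Cripps, M. W., J. Ely, G. Mailath and L. Samuelson (2008): ``Common Learning,'' \emph{Econometrica}, 76.

Davies, E. B. (1987): ``Explicit Constants for Gaussian Upper Bounds on Heat Kernels,'' \emph{Amer. J. Math.}, 109.

Frick, M., R. Iijima and Y. Ishii (2023): ``Learning Efficiency of Multiagent Information Structures,'' \emph{J. Political Economy}, 131.

Hopkins, M., R. Impagliazzo, D. Kane, S. Liu and C. Ye (2024): ``Replicability in High Dimensional Statistics,'' arXiv:2406.02628.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022): ``Reproducibility in Learning,'' \emph{STOC}.

Kajii, A. and S. Morris (1997): ``The Robustness of Equilibria to Incomplete Information,'' \emph{Econometrica}, 65.

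Meyer, Y. (1992): \emph{Wavelets and Operators}, Cambridge University Press.

Monderer, D. and D. Samet (1989): ``Approximating Common Knowledge with Common Beliefs,'' \emph{Games Econ. Behav.}, 1.

Morris, S., H. S. Shin and M. Yildiz (2016): ``Common Belief Foundations of Global Games,'' \emph{J. Econ. Theory}, 163.

Oyama, D. and S. Takahashi (2020): ``Generalized Belief Operator and Robustness in Binary-Action Supermodular Games,'' \emph{Econometrica}, 88.

Ricard, \'E. and Q. Xu (2016): ``A Noncommutative Martingale Convexity Inequality,'' \emph{Ann. Probab.}, 44.

Rospuskova, O., O. Tamuz and J. Zhang (2026): ``Local Global Games and Network Common Learning,'' arXiv:2607.28821.

Samet, D. (1998): ``Iterated Expectations and Common Priors,'' \emph{Games Econ. Behav.}, 24.

Varopoulos, N. (1985): ``Long Range Estimates for Markov Chains,'' \emph{Bull. Sci. Math.}, 109.

Wainwright, M. (2019): \emph{High-Dimensional Statistics}, Cambridge University Press.

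Wang, F.-Y. (1997): ``Logarithmic Sobolev Inequalities on Noncompact Riemannian Manifolds,'' \emph{Probab. Theory Related Fields}, 109.

Yang, Y. and A. Barron (1999): ``Information-Theoretic Determination of Minimax Rates of Convergence,'' \emph{Ann. Statist.}, 27.
}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

For functions of one sample, $\|\cdot\|_a$ and $\langle\cdot,\cdot\rangle$ refer to the ex ante law of $Y_1$, and $\|\cdot\|_{a,\theta}$ to its law in state $\theta$. Put $Qf(y)=E(f(Y_2)\mid Y_1=y)$. This operator is self-adjoint and contracts each norm $\|\cdot\|_a$. By definition,
$$
\Gamma_k(A\times U)=\bigl\langle\mu(A\mid\cdot),\,Q^{k-1}\mu(U\mid\cdot)\bigr\rangle .
$$
For functions of one signal, put $P_\theta f=\int fp_\theta$ and $K_\theta f(x)=E_\theta(f(X^2)\mid X^1=x)$. Let $\gamma=M^{-3}$. The kernel of $K_\theta$ with respect to $P_\theta$ is symmetric and lies in $[\gamma,1/\gamma]$. So $(K_\theta-\gamma P_\theta)/(1-\gamma)$ is a Markov operator that preserves $P_\theta$. In particular, $K_\theta$ has norm at most $1-\gamma$ on the mean-zero functions in $L_2(P_\theta)$.

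\subsection{Proof of Lemma \ref{walk}}
\begin{proof}
Write $F_k=F_k(U)$. We have $q1_{F_1}\le\mu(U\mid\cdot)$ and $q1_{F_{k+1}}\le Q1_{F_k}$. Iterating gives (\ref{w1}).

Let $\tau(y)=\min\{k\ge1:y\notin F_k\}$ and $W=\{\tau<\infty\}$. For $y\in W$ the definition of $F_{\tau(y)}$ gives
\begin{equation}\label{doubt}
\Prob\bigl(\theta\in U\text{ and }\tau(Y_i)\ge\tau(y)\text{ for all }i\mid Y_1=y\bigr)<q .
\end{equation}
Define
$$
\mathcal E=\{\theta\in U,\ \tau(Y_2)=\min_i\tau(Y_i)<\tau(Y_1)\},\qquad
Rf(y)=\Lambda E(f(Y_2)1_{\mathcal E}\mid Y_1=y).
$$
On $\mathcal E$ we have $Y_2\in W$. If the event in (\ref{doubt}) fails, then either $\theta\notin U$, or $\mathcal E$ holds with some $i\ge2$ in place of $2$. By symmetry, $1_W\le\Lambda\mu(U^c\mid\cdot)+R1_W$. Since $Rf\le\Lambda Qf$ for $f\ge0$, iteration gives
$$
1_W\le\sum_{l=1}^k\Lambda^lQ^{l-1}\mu(U^c\mid\cdot)+R^k1_W .
$$
Each transition of $R$ strictly lowers $\tau$, so $R^k1_W=0$ on $\{\tau\le k\}=F_k^c$. Integrating against $\mu(A\mid\cdot)$ gives (\ref{w2}).

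Applied to agent 2, (\ref{doubt}) gives $\Prob(\mathcal E\mid Y_2)\le q$. Hence $\|Rf\|_1\le\Lambda q\|f\|_1$. Also $\|R1_W\|_1\le\Lambda\mu(U)$. So $\|R^k1_W\|_1\le\Lambda(\Lambda q)^{k-1}\mu(U)$, which gives (\ref{w3}).
\end{proof}

\subsection{Two Inequalities for Correlated Samples}

\begin{lemma}\label{corr}
(a) If $|\phi|\le1$ and $S(y)=\sum_{s\le t}\phi(x_s)$ for $y=(x_1,\dots,x_t)$, then
$$
E_\theta\bigl(u(Y_1)v(Y_2)e^{S(Y_2)-S(Y_1)}\bigr)\le e^{Ct\|\phi\|^2}\|u\|_{2,\theta}\|v\|_{2,\theta}.
$$
(b) For $a_0\in(1,2)$ there is $\delta\in(0,a_0-1)$, depending only on $a_0$ and $M$, such that $\|K_\theta^{\otimes t}f\|_{a+\delta,\theta}\le\|f\|_{a-\delta,\theta}$ for all $a\in[a_0,2]$.
\end{lemma}

\begin{proof}
In this proof $|\cdot|_a$ and $(\cdot,\cdot)$ refer to $P_\theta$, and $K=K_\theta$.

(a) Operator norms on $L_2$ multiply under tensor products, so take $t=1$. Write $e^{-\phi}Ke^{\phi}=K+\Delta$. The kernel of $\Delta$ is at most $C(|\phi(x)|+|\phi(x')|)$ in absolute value. So its Hilbert--Schmidt norm is at most $C\|\phi\|$. Since $\phi(X^2)-\phi(X^1)$ has mean zero, $|(1,\Delta1)|\le C\|\phi\|^2$. Let $u,v$ be unit vectors with standard deviations $\xi,\eta$. Splitting off their means gives
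$$
(u,Kv)\le1-\tfrac\gamma2(\xi^2+\eta^2),\qquad
(u,\Delta v)\le C\|\phi\|^2+C\|\phi\|(\xi+\eta).
$$
The sum is at most $1+C\|\phi\|^2$.

(b) We use the inequality $|f|_b^2\le(P_\theta f)^2+(b-1)|f-P_\theta f|_b^2$, valid for $b\ge2$ (Ricard and Xu 2016). If $P_\theta h=0$, then $|Kh|_2\le(1-\gamma)|h|_2$ and $|Kh|_\infty\le|h|_2/\gamma$. Hence $(b-1)|Kh|_b^2\le|h|_2^2$ for some $b>2$ that depends only on $\gamma$. It follows that $|Kf|_b\le|f|_2$ for all $f$. By Minkowski's integral inequality, $K^{\otimes t}$ is also a contraction from $L_2$ to $L_b$.

It is a contraction on $L_1$ too. By Riesz--Thorin interpolation, it is a contraction from $L_a$ to $L_{\beta(a)}$ for $a\in(1,2]$, where $\beta$ is continuous and $\beta(a)>a$. Choose $\delta\le(a_0-1)/2$ with $\beta(a)\ge a+2\delta$ on $[(1+a_0)/2,2]$.
\end{proof}

\subsection{Proof of Lemma \ref{slow}}
\begin{proof}
Take $0<\lambda\le1/M$. Put $S(y)=\lambda\sum_s\psi(x_s)$ and $\bar S(\theta)=t\lambda P_\theta\psi$. Integrate Lemma \ref{corr}(a) over $\theta$ and apply the Cauchy--Schwarz inequality. This shows that $\tilde Q=e^{-S}Qe^S$ has $L_2$ norm at most $\exp(Ct\lambda^2\|\psi\|^2)$. Let
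$$
u_\pm(y)=E\bigl(e^{\pm(S(y)-\bar S(\theta))}\mid Y_1=y\bigr).
$$
Given $\theta$, $S-\bar S$ is a sum of $t$ independent, bounded, centered terms, each with variance at most $M\lambda^2\|\psi\|^2$. So Jensen's inequality gives $\|u_\pm\|_2\le\exp(Ct\lambda^2\|\psi\|^2)$. Therefore
$$
\int e^{\bar S(\theta')-\bar S(\theta)}\,d\Gamma_l=\langle u_+,\tilde Q^{l-1}u_-\rangle\le\exp(Clt\lambda^2\|\psi\|^2).
$$
On $A\times A'$ the integrand is at least $\exp(t\lambda\|\psi\|^2/4)$. Take $\lambda=c/l$ with $c$ small.
\end{proof}

\subsection{Proof of Proposition \ref{up}}
\begin{proof}
Partition $\Theta$ into $N=N(\eps)$ Borel cells $A_j\subset B(\theta_j,\eps)$. Let $U_j$ be the union of the cells $A_i$ with $d(\theta_i,\theta_j)\le4\eps$. If $\theta\in A_j$, then $U_j\subset B(\theta,6\eps)$. So $\rho_k>6\eps$ requires some agent's sample to lie outside $F_k(U_j)$.

If $d(\theta_i,\theta_j)>4\eps$, put $\psi=p_{\theta_i}-p_{\theta_j}$. On $A_j\times A_i$,
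$$
\int\psi\,(p_{\theta'}-p_\theta)\ge\|\psi\|^2-2\eps\|\psi\|\ge\|\psi\|^2/2 .
$$
Lemma \ref{slow} gives $\Gamma_l(A_j\times U_j^c)\le Ne^{-ct\eps^2/l}$. Summing (\ref{w2}) over cells and agents gives $\Prob(\rho_k>6\eps)\le nN^2k\Lambda^ke^{-ct\eps^2/k}$. This is the first claim.

By (\ref{w3}), the same bound plus $nN\Lambda(\Lambda q)^{k-1}$ holds for $\rho_\infty$. If $q<1/n$, then $\Lambda q<1$. Take $k=\lfloor c'\eps\sqrt t\rfloor$ with $c'$ small. If this is zero, the second claim is trivial for large $C$.
\end{proof}

\subsection{Proof of Lemma \ref{fast}}
\begin{proof}
Take $\delta$ from Lemma \ref{corr}(b). Let $a\in[a_0,2]$ and let $f\ge0$ be bounded. Put $u(\theta)=\|f\|_{a-\delta,\theta}$ and $v(\theta)=\|f\|_{a,\theta}$. Both are continuous in $\theta$. Likelihood ratios are bounded and have mean one, so Taylor's formula gives $P_\theta(p_{\theta'}/p_\theta)^{a/\delta}\le1+Cd(\theta,\theta')^2$. A change of measure and H\"older's inequality then give
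\begin{equation}\label{harnack}
u(\theta')\le v(\theta)\exp\bigl(Lt\,d(\theta,\theta')^2\bigr),
\end{equation}
where $L$ depends only on $a_0$ and $M$. Put $s_0=1/(2Lt\sigma^2)$. We claim that, for $b=a+s$ with $0<s\le s_0$,
\begin{equation}\label{bgl}
\Bigl(\int u^b\,d\mu\Bigr)^{1/b}\le J^{1/a-1/b}\Bigl(\int v^a\,d\mu\Bigr)^{1/a}=J^{1/a-1/b}\|f\|_a .
\end{equation}

For $J=1$ we follow Bobkov, Gentil and Ledoux (2001). View $u,v$ as functions of the normal vector, whose density is $\varphi$. By (\ref{harnack}), $v(x)\ge u(y)e^{-|x-y|^2/(2s)}$. Let $\lambda=a/b$ and $x=\lambda y+(1-\lambda)z$. Then
$$
a|x-y|^2/s=\lambda(1-\lambda)|y-z|^2=\lambda|y|^2+(1-\lambda)|z|^2-|x|^2 .
$$
Hence $v(x)^a\varphi(x)\ge(u(y)^b\varphi(y))^\lambda\varphi(z)^{1-\lambda}$ for all $y,z$. The Pr\'ekopa--Leindler inequality turns this into $\int v^a\varphi\ge(\int u^b\varphi)^\lambda$, which is the claim. For a mixture of $J'\le J$ such laws $\mu_j$,
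$$
\int u^bd\mu\le\frac1{J'}\sum_j\Bigl(\int v^ad\mu_j\Bigr)^{b/a}\le\frac1{J'}\Bigl(J'\int v^ad\mu\Bigr)^{b/a}.
$$
Weak limits preserve the inequality, so (\ref{bgl}) holds.

Now $Qf(Y_1)=E(K_\theta^{\otimes t}f(Y_1)\mid Y_1)$. If $s\le\delta$, Jensen's inequality and Lemma \ref{corr}(b) give $\|Qf\|_b^b\le\int u^bd\mu$. Thus
\begin{equation}\label{step}
\|Qf\|_{a+s}\le J^{1/a-1/(a+s)}\|f\|_a\qquad\text{for }s\le\min\{\delta,s_0\}.
\end{equation}

Choose $c$ so that $t\sigma^2\le ck$ implies $s_0\ge(1+1/\delta)/k$. Put $f=Q^{k-1}\mu(A\mid\cdot)$, so that $\Gamma_k(A\times U)=\int_UE_\theta f\,d\mu$. It suffices to bound the $L_2(\mu)$ norm of $E_\theta f$ by $J\mu(A)^{1/a_0}$. Note that $\|\mu(A\mid\cdot)\|_{a_0}\le\mu(A)^{1/a_0}$.

If $k\le1+1/\delta$, then $s_0\ge1$. Use $E_\theta f\le u(\theta)$ and (\ref{bgl}) with $a=a_0$ and $b=2$. Otherwise, apply (\ref{step}) $k-1$ times with $s=(2-a_0)/(k-1)$, which is at most $\min\{\delta,s_0\}$. The powers of $J$ telescope, so $\|f\|_2\le J\mu(A)^{1/a_0}$. Jensen's inequality finishes the proof.
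\end{proof}

\subsection{Proof of Proposition \ref{down}}
\begin{proof}
For each small $\eps$ we will construct a $(\sigma,J)$-Gaussian prior and a number $D\asymp\eps^{-1/r}$ such that
\begin{equation}\label{prior}
\sigma^2\le C\eps^{2+1/r},\qquad J\le e^D,\qquad \mu(B(\theta,2\eps))\le e^{-8D}\ \text{ for all }\theta .
\end{equation}

We first show that this suffices. Fix $a_0$, independent of $\eps$, with $(1-1/a_0)H(\eps)\le D$. Let $m=\min\{k,\lfloor D/\log(1/q)\rfloor\}$. If the constant in the hypothesis on $t$ is small, Lemma \ref{fast} applies to $\Gamma_m$. Take the cells $A_j\subset B(\theta_j,\eps)$ used above. If $\theta\in A_j$ and $\rho_k<\eps$, then $Y_1\in F_m(B(\theta_j,2\eps))$. By (\ref{w1}),
$$
\Prob(\rho_k<\eps)\le q^{-m}Je^{-4D}\sum_j\mu(A_j)^{1/a_0}\le e^{-2D}N(\eps)^{1-1/a_0}\le e^{-D}.
$$

\emph{Convex spaces with $r>1/2$.} We use three facts about a standard normal vector $G$ and the width $w(V)=E\sup_{x\in V}G\cdot x$ (Wainwright 2019, Chapters 2 and 5). If $V$ has $m$ points that are $\eta$ apart, then $w(V)\ge c\eta\sqrt{\log m}$ (Sudakov). If $V$ has entropy $H_V$, then $w(V)\le C\int_0^{\operatorname{diam}V}\sqrt{H_V}$ (Dudley). An $L$-Lipschitz function of $G$ falls $x$ below its mean with probability at most $e^{-x^2/(2L^2)}$.

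Choose a constant $\beta$ with $H(\beta\eta)-H(\eta)\ge\eta^{-1/r}$ for all small $\eta$. A maximal $\beta\eta$-separated set has at least $N(\beta\eta)$ points. So some ball $B(\theta_0,\eta)$ contains at least $\exp(\eta^{-1/r})$ of them. Write their convex hull as $p_{\theta_0}+V\subset\Theta$. The set $V$ is finite dimensional, its elements have norm at most $\eta$, and $w(V)\ge w_0:=c\eta^{1-1/(2r)}$.

Put $\sigma=2\eta^2/w_0$. Let $\Pi$ be the point of $V$ nearest to $\sigma G$, and let $\mu$ be the law of $p_{\theta_0}+\Pi$. Projection onto a convex set is $1$-Lipschitz, so $\mu$ is $(\sigma,1)$-Gaussian. The point $\Pi$ maximizes $G\cdot x-|x|^2/(2\sigma)$ over $V$. Hence $G\cdot\Pi\ge\sup_VG\cdot x-w_0/4$.

Let $V'$ be the part of $V$ that corresponds to a given ball of radius $2\eps$, and suppose it is nonempty. Because $r>1/2$, Dudley's integral converges and $w(V')\le C\eps^{1-1/(2r)}$. Take $\eta$ to be a large fixed multiple of $\eps$, so that $w(V')\le w_0/4$. The variable $\sup_VG\cdot x-\sup_{V'}G\cdot x$ is $2\eta$-Lipschitz and has mean at least $3w_0/4$. It is at most $w_0/4$ when $\Pi\in V'$. So that event has probability at most $\exp(-w_0^2/(32\eta^2))$. This gives (\ref{prior}) with $8D=w_0^2/(32\eta^2)$.

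\emph{H\"older balls with non-integer $r$.} Integer $r$ is covered by the convex case. Take a compactly supported orthonormal wavelet with more than $r$ continuous derivatives. For each $j\ge j_0$, choose $2^{j-1}$ level-$j$ wavelets $\psi_{jl}$ supported in $[0,1]$. Let $\mu$ be the law of
$$
1+\sum_{j\ge j_0}\sigma_j\sum_l\xi_{jl}\psi_{jl},\qquad \sigma_j=c_02^{-j(r+1/2)},
$$
where the $\xi_{jl}$ are independent and uniform on $[0,1]$. The series has mean zero and $C^r$ norm at most $Cc_0$ (Meyer 1992, Chapter 6). So $\mu$ is a prior on $\Theta$ when $c_0$ is small. It does not depend on $\eps$.

Fix a level $i$. For $j<i$, split the range of each $\xi_{jl}$ into $\lceil\sigma_j/\sigma_i\rceil$ equal intervals. Conditional on these intervals, each coefficient is uniform on an interval of length at most $\sigma_i$. It is therefore a $\sigma_i$-Lipschitz function of its own normal variable. Truncating the series and passing to the limit shows that $\mu$ is $(\sigma_i,J)$-Gaussian, with
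$$
\log J\le C\sum_{j<i}2^j(i-j)\le C_12^i .
$$
Fix an integer $h\ge1$ with $2^{h-1}\ge8C_1$, and put $8D=2^{i+h-1}$. A ball of radius $2\eps$ confines the $8D$ variables $\xi_{i+h,l}$ to a Euclidean ball of radius $2\eps/\sigma_{i+h}$. A ball of radius $x$ in $\mathbb R^m$ has volume at most $(x\sqrt{2\pi e/m})^m$. So the mass is at most $e^{-8D}$ if $\eps\le\sigma_{i+h}\sqrt{8D}/25$. The right side is a constant times $2^{-ir}$. The largest admissible $i$ has $2^i\asymp\eps^{-1/r}$, and (\ref{prior}) follows.
\end{proof}

\subsection{Proof of Proposition \ref{cont}}
\begin{proof}
Write the segment as $p_\theta=p_0+\theta\psi$ with $\theta\in[0,1]$. Let $\mu$ be uniform on $[1/4,3/4]$. Define
$$
s_b=\psi/p_b,\quad I_b=P_bs_b^2,\quad
\phi_b=\sum_{l\ge0}(K_b-\gamma P_b)^ls_b,\quad v_b=P_b(s_b\phi_b).
$$
The series converges geometrically in the supremum norm. By (\ref{ass}), $K_b$, $s_b$ and $\phi_b$ are bounded and Lipschitz in $b$ in that norm. We have
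$$
\phi_b-K_b\phi_b=s_b,\qquad P_\theta s_b=(\theta-b)I_b,\qquad P_\theta\phi_b=(\theta-b)v_b .
$$
Since $K_b$ is a self-adjoint contraction, $v_b\ge I_b/2\ge c$.

We choose a small $\zeta>0$, then a large $A$, then a small $c_0\le\zeta/A^2$. Below, $c$, $C$ and $O(\cdot)$ do not depend on these choices, and $o(1)$ is uniform as $t\to\infty$. Since $\rho_k$ increases with $k$, we may assume $\log t\le k\le c_0\sqrt t$. Put $\omega=A\sqrt{k/t}$. Then
$$
\sqrt t\,\omega\to\infty,\qquad \sqrt t\,\omega^2\le\zeta,\qquad \omega=o(k/\sqrt t).
$$

\emph{Step 1: typical samples.} Let $\hat P$ denote the average over a sample $y$. Let $\mathcal F$ consist of the functions
$$
s_b,\quad s_b^2,\quad\phi_b,\quad K_\theta\phi_b-\phi_b+s_{\theta'},\quad
\operatorname{Cov}_\theta\bigl(\phi_b(X^i),\phi_b(X^j)\mid X^1=\cdot\bigr),
$$
for $b,\theta,\theta'\in[0,1]$ and $i,j\ge2$. They are Lipschitz in these parameters. Apply Hoeffding's inequality on a grid of mesh $t^{-2}$. In any state $\theta^*\in[1/4,3/4]$, except with probability $Ct^6e^{-cA^2k}$,
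$$
|\hat Pf-P_{\theta^*}f|\le\omega\|f\|_\infty+1/t\quad\text{for all }f\in\mathcal F .
$$
On this event, taking $f=s_b$ shows that the likelihood has an interior maximizer $\hat\theta$ with $|\hat\theta-\theta^*|\le C\omega$. Consequently
\begin{equation}\label{typ}
\hat Ps_{\hat\theta}=0,\qquad|\hat Pf-P_{\hat\theta}f|\le C\omega\|f\|_\infty+1/t\quad\text{for all }f\in\mathcal F .
\end{equation}
Let $\mathcal T_1$ be the set of samples that satisfy (\ref{typ}), and let
$$
\mathcal T_{j+1}=\{y\in\mathcal T_j:\Prob(Y_2,\dots,Y_n\in\mathcal T_j\mid Y_1=y)\ge1-\zeta\}.
$$
By Markov's inequality, $\Prob(Y_1\notin\mathcal T_k)\le(n/\zeta)^kCt^6e^{-cA^2k}$. This is $o(1)$ when $A$ is large.

For $y\in\mathcal T_1$, the log likelihood has second derivative $-t\hat Ps_\theta^2$. This is at most $-ct$, and it equals $-t(I_{\hat\theta}+O(\omega+|\theta-\hat\theta|))$. So the posterior puts mass $1-o(1)$ within $\omega$ of its mode. If also $\hat\theta\in[0.27,0.73]$, the posterior law of $\sqrt t(\theta-\hat\theta)$ is within $o(1)$ of $\mathcal N(0,1/I_{\hat\theta})$ in total variation.

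\emph{Step 2: the marginal agent.} Put $W_b(y)=\sqrt t\,\hat P\phi_b$. We claim that if $b\in[0.3,0.7]$, $y\in\mathcal T_1$ and $W_b(y)=O(\zeta)$, then
\begin{equation}\label{rank}
\Prob\bigl(W_b(Y_i)\le0\text{ for all }i\ge2\mid Y_1=y\bigr)\le1/n+C\zeta+o(1).
\end{equation}
Applying (\ref{typ}) to $\phi_b$ gives $|\hat\theta-b|\le C\omega$. By Step 1 we may restrict attention to $|\theta-\hat\theta|\le\omega$. Given $\theta$ and $y$, the vector $(W_b(Y_i))_{i\ge2}$ is a normalized sum of independent bounded vectors. Each coordinate has mean
$$
\sqrt t\,\hat PK_\theta\phi_b=W_b(y)+\sqrt t\,\hat Pf,\qquad f=K_\theta\phi_b-\phi_b+s_{\hat\theta}.
$$
Here $\|f\|_\infty\le C\omega$, because $K_b\phi_b-\phi_b+s_b=0$. Since $P_\theta K_\theta=P_\theta$ and $P_{\hat\theta}s_{\hat\theta}=0$,
$$
P_{\hat\theta}f=(\theta-\hat\theta)\int\psi\,(\phi_b-K_\theta\phi_b)=(\theta-\hat\theta)I_b+O(\omega^2).
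$$
By (\ref{typ}), the mean is therefore $I_b\sqrt t(\theta-\hat\theta)+O(\zeta)+o(1)$.

Again by (\ref{typ}), the conditional variances and covariances are, up to $o(1)$,
$$
P_b\phi_b^2-P_b(K_b\phi_b)^2=2v_b-I_b,\qquad
P_b(\phi_bK_b\phi_b)-P_b(K_b\phi_b)^2=v_b-I_b .
$$
Apply the Lindeberg central limit theorem and integrate over the posterior. The common term $I_b\sqrt t(\theta-\hat\theta)$ adds $I_b$ to every entry of the covariance matrix. So, apart from a shift of size $O(\zeta)$, the vector is asymptotically distributed as $\sqrt{v_b}\,(G_i-G_1)_{i\ge2}$, with the $G_i$ independent standard normals. This holds along any sequence of admissible $(k,y,b)$ in which $b$ converges, and hence uniformly. The probability that $G_1$ is the largest is $1/n$. This proves (\ref{rank}). Fix $\zeta$ so that its right side is below $q-\zeta$ for large $t$.

\emph{Step 3: contagion.} Let $U=[0,z]$ with $z\in[0.35,0.65]$. If $y\in F_1(U)\cap\mathcal T_1$, then $\hat\theta\le z+\omega$ by Step 1. So (\ref{typ}) gives $W_{b_1}(y)\le0$ for $b_1=z+C\omega$. Put $b_j=b_1-(j-1)\zeta/\sqrt t$. These points lie in $[0.3,0.7]$ for $j\le k$. We show by induction that
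$$
W_{b_j}\le0\quad\text{on }F_j(U)\cap\mathcal T_j .
$$
Suppose this holds for $j$, but some $y\in F_{j+1}(U)\cap\mathcal T_{j+1}$ has $W_{b_{j+1}}(y)>0$. Since $W_{b_j}(y)\le0$ and $\phi_b$ is Lipschitz in $b$, we get $W_{b_j}(y)=O(\zeta)$. An agent with sample $y$ gives probability at least $q-\zeta$ to all other samples lying in $F_j(U)\cap\mathcal T_j$. This contradicts (\ref{rank}).

By (\ref{typ}), every $y\in F_k(U)\cap\mathcal T_k$ therefore has $\hat\theta\le z-\zeta k/\sqrt t+C\omega$. This holds for all $z$ at once. With probability $0.4-o(1)$, the true state $\theta$ lies in $[0.4,0.6]$, $Y_1\in\mathcal T_k$, and $\hat\theta\ge\theta-C\omega$. On this event $Y_1\notin F_k([0,z])$ for $z=\theta+\zeta k/(2\sqrt t)$ and large $t$. Hence $\rho_k\ge\|\psi\|\zeta k/(2\sqrt t)$.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}
\begin{proof}
Let $\chi_i$, $i\ge3$, be Rademacher functions. Let $\Theta$ consist of the densities
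$$
1+\tfrac12\sum_i\theta_i\chi_i,\qquad\theta_i\ge0,\qquad\sum_i\theta_i(\log i)^r\le1 .
$$
This set is closed and convex. Put $w_i=\eps^2(\log i)^r$ and $z_i=\lfloor\theta_i/w_i\rfloor$. The integer vector $z$ partitions $\Theta$ into cells $A_z$. Since $\sum(\theta_i-w_iz_i)^2\le\sum\theta_iw_i\le\eps^2$, each cell lies within $\eps$ of the state $(w_iz_i)_i$.

We have $\sum z_i(\log i)^{2r}\le\eps^{-2}$. So $z$ has at most $\eps^{-2}$ nonzero entries, each with $\log i\le\eps^{-1/r}$, and $\sum z_i\log i\le\eps^{-1/r}$. The number of nonnegative integer vectors with $\sum z_i\log i\le h$ is at most
\begin{equation}\label{count}
e^{2h}\prod_{i\ge3}(1-i^{-2})^{-1}\le2e^{2h}.
\end{equation}
Hence $H(\eps)\le C\eps^{-1/r}$. The vertices of $\Theta$ with $(\log i)^{-r}\ge4\eps$ are more than $2\eps$ apart, which gives the matching lower bound.

Define $U_z$ as in the proof of Proposition \ref{up}, but keep only those $\theta'$ for which
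$$
\sum_{i\in V}z_i\log i\le\eps^{-2},\qquad\text{where }V=\{i:\theta'_i<w_iz_i/2\}.
$$
A given $\theta'$ lies in few of these sets. By (\ref{count}), there are at most $2e^{2\eps^{-2}}$ choices for $z1_V$. There are at most $\prod_i(1+2\theta_i'/w_i)\le e^{2\eps^{-2}}$ choices for $z1_{V^c}$. So $\sum_z\mu(U_z)\le2e^{4\eps^{-2}}$ for every prior.

Suppose $\theta\in A_z$ and $\theta'$ violates the new condition. Put $\psi=-\sum_{i\in V}w_iz_i\chi_i$. Then $|\psi|\le1$ and $\int\psi\,(p_{\theta'}-p_\theta)\ge\|\psi\|^2/4$. Because $2r<1$,
$$
\|\psi\|^2\ge\eps^4\sum_{i\in V}(z_i\log i)^{2r}\ge\eps^4\Bigl(\sum_{i\in V}z_i\log i\Bigr)^{2r}\ge\eps^{4-4r}.
$$
There are at most $\exp(C\eps^{-1/r})$ pairs $(z,V)$, and at most that many pairs of cells. Since $\eps^2\ge\eps^{4-4r}$, Lemma \ref{slow} gives
$$
\sum_z\Gamma_l(A_z\times U_z^c)\le\exp\bigl(C\eps^{-1/r}-ct\eps^{4-4r}/l\bigr).
$$
Sum (\ref{w3}) over cells and agents, with $k$ a large multiple of $\eps^{-2}$. This gives
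$$
\Prob(\rho_\infty>6\eps)\le C\exp(-\eps^{-2})+\exp\bigl(C\eps^{-1/r}-ct\eps^{6-4r}\bigr).
$$
Put $\beta=6-4r+1/r$ and let $\eps$ be a large multiple of $t^{-1/\beta}$. Then $C_t^\infty\le Ct^{-2/\beta}$. Finally, $2+2/r-\beta=(1-2r)^2/r>0$, so $2/\beta>r/(1+r)$.
\end{proof}

\end{document}
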